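\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\F}{\mathbf{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\SP}{\underline{\hphantom{0}}}

\begin{document}

\title{Identifiability in a filtered Markov model using pairs of recorded transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the identifiability theorem of Ghosh
and Chakraborty for a Markov chain of which only the transitions selected
by a filter matrix are stored. We condition one recorded transition on
another, or on the initial state, and ignore whatever lies between them.
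The transition probabilities then come out by subtraction and division.
The theorem is obtained as printed when there are at least three states
and any of them can be the initial state. Under other readings it is false
for some filter matrices. We prove every case that is true and give
counterexamples for the rest. The same argument determines all identifiable
filter matrices, for every initial distribution.
\end{abstract}

\maketitle

\section{Introduction}

Discarding part of a long data sequence saves storage, but it is useful
only if the part retained still determines the model. For a Markov chain
on $k$ states, Ghosh and Chakraborty \cite{GC} proposed to choose in
advance a matrix $\F$ of zeroes and ones, and to store a transition from
$i$ to $j$ when $f_{ij}=1$. Their main result \cite[Theorem 13]{GC} states
that a transition matrix $P$ with positive entries is identifiable whenever
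$\F$ lies in one of three classes $\mathbb{C}_1,\mathbb{C}_2,\mathbb{C}_3$.
Their proof has three parts and seventeen steps. It treats the entries of
$P$ group by group, using sums over unobserved paths and pairs of linear
equations.

The identifiability of functions of a finite Markov chain has been studied
since Blackwell and Koopmans \cite{BK}. Burgarth \cite{Bu} considered
chains observed on a set of states, and recovered a hidden state from the
row sums and the Chapman--Kolmogorov equation. For observed transitions in
continuous time, Harunari et al.\ \cite{HDPR} and van der Meer et al.\
\cite{MES} wrote the waiting time density between successive observations
as a rate times an entry of a killed semigroup. Maier et al.\ \cite{MDMS}
obtained rates from short waiting times. Gu \cite{Gu} divided the densities
by these rates, and so recovered the generator when every state is both the
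source and the target of an observed transition. That hypothesis fails in
all three classes above. Apart from \cite{GC}, the closest works to ours
are \cite{Gu} and \cite{Bu}. Our Lemma \ref{product} and the division that
follows it are a discrete counterpart of \cite[equations (2), (3)]{Gu}, and
our Lemma \ref{recover} ends with the step used in \cite[Lemma 2]{Bu}. Row
sums and two-step equations also occur in \cite{GC}. No result of these
papers is assumed here.

The simplification is that we never ask whether a position of the chain is
missing. A selected transition is visible whenever it occurs, so only
ordinary powers of $P$ are needed. For instance, if $f_{jl}=1$ and any
state can be the initial one, then
\begin{equation}\label{ratio}
p_{ij}=\frac{\Pr(X_2=j,\,X_3=l\mid X_1=i)}{\Pr(X_2=l\mid X_1=j)},
\end{equation}
and all the events on the right are visible. Thus each nonzero row of $\F$
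gives a column of $P$, and the row sums give one more column. Every nonzero
matrix in the three classes, as they are printed in \cite{GC}, has just one
zero row. For such an initial state this is therefore the whole proof. A
prescribed initial state takes a few more lines.

The statement in \cite{GC} needs some care. It includes the zero matrix
when $k=2$, the definitions of $\mathbb{C}_2$ and $\mathbb{C}_3$ must be
amended if these classes are to be nonempty for $k\geq3$, and the
assumption of a known initial state has two meanings. We cover both
meanings, with and without the amendment, and show that each case we leave
out is false. The counterexamples rest on two familiar ideas: lumping of
states \cite{KS}, and exchanging two phases of a phase-type distribution
(see \cite{CM}, and \cite{RLW} for the related nonidentifiability of
Markovian arrival processes).

Section 2 fixes the notation. Section 3 proves the theorem and states a
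necessary and sufficient condition for identifiability. Section 4 allows
zeroes in $P$. Section 5 is an appendix which proves the necessary and
sufficient condition. The identifiability assertions of the main theorem do
not depend on it.

\section{Setup}

Let $\X=(X_1,\dots,X_n)$ be a Markov chain on $\{1,\dots,k\}$, $k\geq2$,
with transition matrix $P=(p_{ij})$. Except in Section 4, all $p_{ij}$ are
positive. We assume $n\geq5$. This is weaker than the requirement in
\cite{GC} that the chain be long enough to contain all $k^2$ transitions.

A \emph{filter matrix} is a $k\times k$ matrix $\F=(f_{ij})$ of zeroes and
ones. We call $i\to j$ an \emph{arrow} if $f_{ij}=1$, allowing $i=j$. The
filtered chain $\Y=\phi_{\F}(\X)$ has $Y_t=X_t$ if $t=1$, or if at least one
of $X_{t-1}\to X_t$ and $X_t\to X_{t+1}$ is an arrow. Otherwise $Y_t$ is a
blank.

\begin{example}
If the arrows are $1\to2$ and $2\to3$, then
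\[
1\,3\,3\,1\,2\,2\,3\,2\,1\,2\,3\qquad\text{is stored as}\qquad
1\,\SP\,\SP\,1\,2\,2\,3\,\SP\,1\,2\,3.
\]
\end{example}

For an arrow $j\to l$ we write
\[
E_t(j,l)=\{X_t=j,\,X_{t+1}=l\}=\{Y_t=j,\,Y_{t+1}=l\}.
\]
The second expression shows that this event is determined by $\Y$.

We keep $X_1$ in the record because \cite{GC} takes it to be known. Its
distribution $\mu$ is arbitrary, but fixed and independent of $P$. If any
state can be the initial one and the likelihood is conditional on it, we
may equivalently take all $\mu_i>0$. If one initial state is prescribed,
then $\mu$ is a point mass. Throughout, $s$ is a fixed state with
$\mu_s>0$.

\section{Identifiability}

We first find some quantities which the filtered chain determines, and then
recover $P$ from them.

\begin{defn}
A function of $P$ is \emph{identifiable} if it has the same value at any
two transition matrices which give the same distribution of $\Y$. The
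filter matrix $\F$ is identifiable if $P$ itself is.
\end{defn}

\begin{defn}
A state $i$ is an \emph{anchor} if $\mu_i>0$ or some arrow ends at $i$.
(The word is used in a similar sense in \cite{Gu}.) A state $j$ is
\emph{calibrated} if $p_{jl}$ is identifiable for some arrow $j\to l$.
\end{defn}

\begin{lem}\label{product}
Let $i$ be an anchor and $j\to l$ an arrow. Then
\begin{equation}\label{w}
(P^m)_{ij}\,p_{jl}
\end{equation}
is identifiable for $m=0,1$, and also for $m=2$ if $i=s$.
\end{lem}

\begin{proof}
If $\mu_i>0$, put $A=\{X_1=i\}$ and $t=1$. Otherwise choose an arrow
$a\to i$ and put $A=E_2(a,i)$ and $t=3$. The event $A$ is determined by
$\Y$ and has positive probability, and $t+m+1\leq5$. By the Markov
property, \eqref{w} equals $\Pr(E_{t+m}(j,l)\mid A)$.
\end{proof}

Taking $m=0$ and $i=j$ gives the following.

\begin{cor}\label{arrow}
An arrow leaving an anchor has identifiable probability. Hence an anchor
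whose row in $\F$ is nonzero is calibrated.
\end{cor}

\begin{lem}\label{recover}
If at most one state is not an anchor, and at most one state is not
calibrated, then $\F$ is identifiable.
\end{lem}

\begin{proof}
If $j$ is calibrated, division of \eqref{w} by $p_{jl}$ identifies
$(P^2)_{sj}$, and $p_{ij}$ for every anchor $i$. The rows of $P$ and $P^2$
sum to one, so these entries are identifiable for all $j$. If some state
$\beta$ is not an anchor, its row is then given by
\[
p_{\beta j}=\frac{1}{p_{s\beta}}
\Big((P^2)_{sj}-\sum_{i\neq\beta}p_{si}p_{ij}\Big).\qedhere
\]
\end{proof}

We now describe the three classes, whose union is denoted by
$\mathbb{C}_*$.

\begin{description}
\item[Class 1] $\F\in\mathbb{C}_1$ if some row $\alpha$ and some column
$\beta$ are zero, and deleting them leaves a permutation matrix. Here
$\alpha=\beta$ is allowed.
\item[Class 2] $\F\in\mathbb{C}_2$ if two columns $\alpha\neq\beta$ are
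zero, rows $\alpha$ and $\beta$ have ones in all the other columns, and
deleting these two rows and columns leaves a permutation matrix (empty if
$k=2$).
\item[Class 3] $\F\in\mathbb{C}_3$ if its transpose is in $\mathbb{C}_2$.
\end{description}

The definition of Class 2 in \cite{GC} asks for a single one in each column
$q\neq\alpha,\beta$. We have amended it by counting only outside rows
$\alpha$ and $\beta$. If all rows are counted, as printed, the conditions
are inconsistent as soon as there is a state $i\neq\alpha,\beta$: row $i$
has a one in some column $q\neq\alpha,\beta$, and row $\alpha$ has another.
Class 3 is the transposed case. So the printed Classes 2 and 3 are empty
for $k\geq3$ and consist of the zero matrix for $k=2$. In particular they
are contained in ours.

\begin{thm}\label{main}
Let the initial distribution $\mu$ be arbitrary.
\begin{enumerate}
\item[a)] A matrix $\F\in\mathbb{C}_1$ is identifiable unless
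$f_{\beta\alpha}=1$ and $\mu_\beta=0$.
\item[b)] A nonzero matrix $\F\in\mathbb{C}_2$ is identifiable unless
$\mu_\alpha=\mu_\beta=0$.
\end{enumerate}
\end{thm}

\begin{proof}
a) All states other than $\beta$ are anchors, so all states other than
$\alpha,\beta$ are calibrated. By Lemma \ref{recover} we may assume
$\alpha\neq\beta$, and it suffices to calibrate $\beta$. If $\mu_\beta>0$,
Corollary \ref{arrow} does this. Otherwise $f_{\beta\alpha}=0$, so the
arrow into $\alpha$ leaves an anchor $i$, and $p_{i\alpha}$ is
identifiable. Division in \eqref{w} identifies $p_{ij}$ for
$j\neq\alpha,\beta$, and the row sum then gives $p_{i\beta}$. For an arrow
$\beta\to l$, the product $p_{i\beta}p_{\beta l}$ is identifiable by Lemma
\ref{product}, and hence so is $p_{\beta l}$.

b) At most one state is not an anchor. No row of $\F$ is zero, so every
anchor is calibrated, and Lemma \ref{recover} applies.
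\end{proof}

Write $\mathbf{M}\succeq\F$ if every arrow of $\F$ is an arrow of
$\mathbf{M}$. Then $\phi_{\mathbf{M}}(\X)$ determines $\phi_{\F}(\X)$, so
$\mathbf{M}$ is identifiable whenever $\F$ is. This gives the original
theorem together with its corollary.

\begin{cor}\label{printed}
Suppose all $\mu_i>0$. If $\mathbf{M}\succeq\F$ for a nonzero
$\F\in\mathbb{C}_1\cup\mathbb{C}_2$, then $\mathbf{M}$ is identifiable. In
particular, Theorem 13 and Corollary 14 of \cite{GC} then hold as printed
for $k\geq3$, and for $k=2$ once the zero matrix is removed from
$\mathbb{C}_*$.
\end{cor}

It remains to see that nothing true has been left out. Call an arrow
$\beta\to\alpha$ with $\alpha\neq\beta$ \emph{isolated} if no other arrow
begins or ends at $\alpha$ or $\beta$. The next theorem is proved in the
appendix.

\begin{thm}\label{all}
A filter matrix $\F$ is identifiable if and only if
\begin{enumerate}
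\item[a)] at most one row of $\F$ is zero,
\item[b)] at most one state is not an anchor, and
\item[c)] every isolated arrow leaves an anchor.
\end{enumerate}
If one of these conditions fails, there are two distinct positive
transition matrices which give the same distribution of $\Y$ for every $n$.
\end{thm}

When all $\mu_i>0$, only condition a) is a restriction.

\begin{cor}\label{sharp}
The matrices shown to be identifiable in Theorem \ref{main} are the only
identifiable members of $\mathbb{C}_*$.
\end{cor}

\begin{proof}
The exceptions in $\mathbb{C}_1$ violate c), and those in $\mathbb{C}_2$
violate b). The zero matrix and all members of $\mathbb{C}_3$ violate a).
\end{proof}

Two small cases can be checked directly, and show where the argument of
\cite{GC} breaks down.

\begin{example}
Let $k=2$, let $1\to2$ be the only arrow, and start the chain at state $2$.
Then $\F\in\mathbb{C}_1$. The waiting times for successive occurrences of
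the arrow are independent, and each is a sum of two independent geometric
variables with parameters $p_{21}$ and $p_{12}$. Exchanging these
parameters does not change the distribution of $\Y$. So $p_{12}$ is not
identifiable although $1\to2$ is recorded, contrary to
\cite[Lemma 11]{GC}. The proof of that lemma conditions on the chain being
in a given state, which $\Y$ need not reveal.
\end{example}

\begin{example}
Let $|\varepsilon|<1$ and
\[
\F=\begin{bmatrix}0&0&0\\0&0&0\\1&1&1\end{bmatrix}\in\mathbb{C}_3,
\qquad
P=\frac13\begin{bmatrix}1+\varepsilon&1-\varepsilon&1\\1&1&1\\1&1&1
\end{bmatrix}.
\]
The record shows $X_1$, the visits to $3$, and the state following each
visit. Every step enters $3$ with probability $1/3$, and every step from
$3$ is uniform. So the distribution of $\Y$ does not depend on
$\varepsilon$, whatever $\mu$ may be. In Part 3 of the proof in \cite{GC},
the pairs of linear equations are singular when $p_{\alpha r}=p_{\beta r}$
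for the state $r\neq\alpha,\beta$ chosen there, as happens here.
\end{example}

\section{Structural zeroes}

Suppose now that the entries of $P$ are zero in certain known positions and
positive elsewhere. For this model, \cite[Theorem 15]{GC} adds the
hypothesis that an arrow of positive probability leaves every state. When
any state can be the initial one, a weaker form of this hypothesis is
enough by itself.

\begin{thm}
Suppose all $\mu_i>0$, and every state $j$, with at most one exception, has
an arrow $j\to l$ with $p_{jl}>0$. Then $\F$ is identifiable.
\end{thm}

\begin{proof}
Formula \eqref{ratio} identifies column $j$ of $P$ for each such $j$. The
row sums give the remaining column, if there is one.
\end{proof}

Some hypothesis on $\mu$ is needed even when there are no zeroes, as the
exceptions in $\mathbb{C}_2$ show.

\section{Appendix}

\subsection*{Proof of Theorem \ref{all}}
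We prove sufficiency in Part 1 and necessity in Part 2.

\medskip
\noindent\textbf{Part 1.}
Assume a), b) and c). By Corollary \ref{arrow}, Lemma \ref{recover} applies
at once unless there are distinct states $\alpha,\beta$ such that row
$\alpha$ is zero and $\beta$ is not an anchor. In that case all other
states are calibrated and row $\beta$ is nonzero. The last two sentences of
the proof of Theorem \ref{main}\,a) then calibrate $\beta$, provided
$p_{i\alpha}$ is identifiable for one anchor $i$. So it suffices to find
such an $i$.

If an arrow goes from an anchor to $\alpha$, we use Corollary \ref{arrow}.
If not, there is an arrow $\beta\to l$ with $l\neq\alpha$, since otherwise
$\beta\to\alpha$ would be an isolated arrow, contrary to c). Also
$l\neq\beta$, since $\beta$ is not an anchor. Consider
\[
(P^2)_{sl}=p_{s\alpha}p_{\alpha l}+p_{s\beta}p_{\beta l}
+\sum_{j\neq\alpha,\beta}p_{sj}p_{jl}.
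\]
The product $p_{s\beta}p_{\beta l}$ is identifiable by Lemma \ref{product}.
The entries $(P^2)_{sl}$, $p_{\alpha l}$, $p_{sj}$ and $p_{jl}$ lie in rows
of anchors and columns of calibrated states, so division in \eqref{w}
identifies them. Hence $p_{s\alpha}$ is identifiable, and we take $i=s$.

\medskip
\noindent\textbf{Part 2.}
We first show that the products \eqref{w}, taken over all $m\geq0$, all
anchors and all arrows, determine the distribution of $\Y$. Let
$0=t_0<t_1<\dots<t_r<n$, let $\mu_{l_0}>0$, and let $j_q\to l_q$ be arrows
for $1\leq q\leq r$. Every $l_q$ is an anchor, and the Markov property
gives
\[
\Pr\Big(\{X_1=l_0\}\cap\bigcap_{q=1}^{r}E_{t_q}(j_q,l_q)\Big)
=\mu_{l_0}\prod_{q=1}^{r}(P^{\,t_q-t_{q-1}-1})_{l_{q-1}j_q}\,p_{j_ql_q}.
\]
Different arrows cannot occur at the same time. By inclusion and exclusion,
these probabilities therefore determine the joint distribution of $X_1$ and
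the indicators of all the events $E_t(j,l)$. The filtered chain is a
function of these variables.

It is thus enough to change $P$ without changing the products \eqref{w}. In
each case below we have two distinct states $\alpha,\beta$, and we put
\[
p_{i\beta}=z_i,\qquad p_{i\alpha}=\frac2k-z_i,\qquad
p_{ij}=\frac1k\quad(j\neq\alpha,\beta),
\]
where $0<z_i<2/k$. This is a positive transition matrix. For
$j\neq\alpha,\beta$ and $m\geq1$ we have $(P^m)_{ij}=1/k$. So for these $j$
and all $m\geq0$, column $j$ of $P^m$ does not depend on the $z_i$.

\smallskip
\noindent\textbf{Case a:} \emph{rows $\alpha$ and $\beta$ of $\F$ are
zero.}
Let $z_\alpha$ vary, and put $z_i=1/k$ for $i\neq\alpha$. Every arrow
$j\to l$ has $j\neq\alpha,\beta$ and $p_{jl}=1/k$. Hence \eqref{w} does not
depend on $z_\alpha$.

\smallskip
\noindent\textbf{Case b:} \emph{neither $\alpha$ nor $\beta$ is an anchor.}
Put $z_\alpha=1/k+\varepsilon$ and $z_\beta=1/k-\varepsilon$ with
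$|\varepsilon|<1/k$, and $z_i=1/k$ otherwise. Then $P$ is doubly stochastic
and the row of each anchor $i$ is uniform, so $(P^m)_{ij}=1/k$ for all $j$
and all $m\geq1$. Every arrow $j\to l$ has $l\neq\alpha,\beta$, so
$p_{jl}=1/k$. Hence \eqref{w} does not depend on $\varepsilon$.

\smallskip
\noindent\textbf{Case c:} \emph{$\beta\to\alpha$ is an isolated arrow and
$\beta$ is not an anchor.}
Choose distinct $x,y\in(0,2/k)$. Put $z_i=x$ for $i\neq\beta$ and
$z_\beta=2/k-y$, so that $p_{\beta\alpha}=y$. Every other arrow has both
ends outside $\{\alpha,\beta\}$, so its products do not depend on $x$ or
$y$. For an anchor $i$, the numbers $b_m=(P^m)_{i\beta}$ satisfy $b_0=0$
and $b_{m+1}=x(1-b_m)+(2/k-y)b_m$. The products $w_m=b_my$ of the arrow
$\beta\to\alpha$ therefore satisfy
\[
w_0=0,\qquad w_{m+1}=xy+\Big(\frac2k-x-y\Big)w_m.
\]
This recursion is symmetric in $x$ and $y$. Exchanging them changes $P$ and
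preserves all the products \eqref{w}. \qed

\end{document}
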